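\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{fct}{Fact}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\out}{\operatorname{out}}

\begin{document}
\title{Light Constant Weight Codes and the Minimax Rate of AUC Maximization at Every Noise Level}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How close to the best AUC in a class of scoring functions can a learning algorithm come with $n$ examples of each label, when that best AUC is $1-\tau$? For the classification error, the corresponding question was recently settled, and the answer is $d/n+\sqrt{d\tau/n}$. We show that for AUC the minimax excess risk is, up to universal constants,
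\[
\min\Big\{1,\ \frac{ds}{n^2}+s\tau,\ \frac{ds}{n^2}+\sqrt{\frac{s\tau}{n}},\ \frac dn+\sqrt{\frac{d\tau}{n}}\Big\},
\]
where $d$ is the VC dimension and $s$ the star number of the level sets. The upper bound holds for every class and does not require knowledge of $\tau$. For all $s\ge d\ge2$, a single class attains it at every $n$ and $\tau$. The proof treats a learning algorithm as an orientation of a Johnson graph, and bounds the outdegree of each labeling by a function of its best Wilcoxon--Mann--Whitney statistic. The main new tool is a list decoding lemma for constant weight words.
\end{abstract}

\section{Introduction}

In \textbf{bipartite ranking}, one observes positive and negative examples and learns a scoring function that should place the positives above the negatives. Its quality is measured by the \textbf{area under the ROC curve} (AUC), and we call one minus the AUC its risk. Following \citet{AR05}, we assume nothing about the two distributions, and compare the learned function with the best member of a given class $\F$. The risk $\tau$ of that member is the \textbf{noise level}. The best AUC is often close to one in applications, so it matters how the attainable excess risk depends on $\tau$. To our knowledge this problem has been open, and we solve it here.

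The same problem for classification has a long history. \citet{DL95} proved a lower bound of order $\sqrt{d\tau/n}$ for classes of VC dimension $d$, to be added to the noiseless rate $d/n$. Empirical risk minimization misses this by logarithmic factors. \citet{HLZ24} removed them outside a range of small $\tau$, and \citet{MQZ26} removed them altogether. In particular, the optimal classifier has risk within a constant factor of $\tau$ plus the noiseless rate.

Less is known for AUC. Uniform convergence gives excess risk of order $n^{-1/2}$ \citep{AGHHR05}, and for this it suffices that the \textbf{level sets} of $\F$ have finite VC dimension $d$ \citep{CV08}. \citet{CLV08} obtain faster rates, though none below $1/n$, under variance conditions on the distribution. One can also apply the classifier of \citet{MQZ26} to $n$ disjoint pairs of examples. For classes without ties, this gives a rule for comparing pairs with excess risk of order $V/n+\sqrt{V\tau/n}$, where $V$ is the VC dimension of the pairwise comparisons. That rule is not a scoring function, and $V$ can be infinite when $d=2$, as it is for unimodal functions on the line. More importantly, the behavior at low noise is of a different kind than in classification.

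\begin{example}\label{fraud}
Legitimate transactions are spread evenly over $s$ merchant categories. Almost all frauds carry an obvious flag, but a fraction $\alpha\le 1/(2n)$ of them look like ordinary transactions of one unknown category. The class consists of $s$ scoring functions, each placing flagged transactions first and one category second. The best of them has risk $\tau=\alpha/(2s)$. With probability at least $1/2$ the sample contains no unflagged fraud, and then the category cannot be guessed. Every algorithm therefore has expected risk at least of order $s\tau$. Yet, as we shall see, every noiseless problem for this class can be learned with risk of order $s/n^2$.
\end{example}

The factor $s$ is essentially the \textbf{star number} of the level sets. This parameter was introduced by \citet{HY15} for active learning, and it also appears in learning with abstention \citep{J26}. We prove that the minimax excess risk for classes with parameters $d$ and $s$ has the order
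\begin{equation}\label{rate}
\Phi(\tau)=\min\Big\{1,\ \frac{ds}{n^2}+s\tau,\ \frac{ds}{n^2}+\sqrt{\frac{s\tau}{n}},\ \frac dn+\sqrt{\frac{d\tau}{n}}\Big\},
\end{equation}
where the two middle entries are dropped if $s=\infty$. When $ds\le n$, the rate passes through five regimes:
\[
\begin{array}{c|ccccc}
\tau & [0,\frac d{n^2}] & [\frac d{n^2},\frac1{sn}] & [\frac1{sn},\frac{d^2}{sn}] & [\frac{d^2}{sn},\frac dn] & [\frac dn,1]\\[3pt]\hline
\text{order of }\Phi(\tau) & ds/n^2 & s\tau & \sqrt{s\tau/n} & d/n & \sqrt{d\tau/n}
\end{array}
\]

Our starting point is the analysis of \textbf{leave-pair-out cross-validation} by \citet{P21}. They regard the labelings of a sample with a fixed number of positives as \textbf{constant weight words}, that is, as the vertices of a \textbf{Johnson graph}. Holding out one positive and one negative leaves two possible labelings, which form an edge, and any prediction is wrong for exactly one of them. A learning algorithm is thus an orientation of the graph, and its number of errors is an outdegree. They call a set of words a \textbf{$W$-light code} if some orientation gives all of them outdegree at most $W$, and they bound the sizes of such codes to obtain significance tests. We instead ask how light the labelings that $\F$ ranks well can be made, and we turn the answer into risk bounds.

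For classification, orientations of the cube play the same role \citep{HLW94,L99}. Our orientation for the last entry of (\ref{rate}) carries the half-sample argument of \citet{MQZ26} over to the Johnson graph. The two middle entries have no counterpart in their work. The second uses a notion of depth. The third uses a list decoder, whose existence we prove with a stopped random walk and a counting bound of \citet{FT85}. To pass from pairwise predictions to scoring functions, we adapt the reductions of \citet{AM08} and \citet{B08}.

Section~\ref{prelim} gives the definitions and these two reductions. Section~\ref{comb} constructs the orientations. Section~\ref{minimax} proves the upper and lower bounds, and Section~\ref{disc} discusses what remains open.

\section{Preliminaries}\label{prelim}

Section~\ref{notation} fixes the learning model and the two parameters. Section~\ref{scoring} shows that it is enough to learn to compare pairs.

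\subsection{Notation and Basic Definitions}\label{notation}

Let $\X$ be the input space, equipped with an arbitrary fixed linear order.\footnote{As is customary, we assume that all maps below are measurable. This is automatic when $\X$ is countable.} We write $a\lesssim b$ if $a\le Cb$ for a universal constant $C$, whose value may change from line to line. The \textbf{pairwise error} $k_f(x,y)$ of a function $f:\X\to\mathbb R$ is $0$, $1/2$ or $1$ according as $f(x)$ is greater than, equal to or less than $f(y)$. Thus
\begin{equation}\label{swap}
k_f(x,y)+k_f(y,x)=1 .
\end{equation}

A \textbf{ranking problem} is a pair $(P,Q)$ of distributions on $\X$, those of the positives and the negatives. For a nonempty class $\F$, the risk and the noise level are
\[
R(f)=\E_{x\sim P,\,y\sim Q}\,k_f(x,y),\qquad \tau=\inf_{f\in\F}R(f).
\]
A learning algorithm receives $n$ independent draws from each of $P$ and $Q$. It may use randomness, and it returns a scoring function $\hat g:\X\to\mathbb R$, not necessarily in $\F$. Its \textbf{excess risk} is $\E R(\hat g)-\tau$.

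\begin{definition}[Dimension and star number]
Let $\C$ consist of $\emptyset$, $\X$ and all sets $\{f>t\}$ and $\{f\ge t\}$ with $f\in\F$ and $t\in\mathbb R$. The dimension $d$ of $\F$ is the VC dimension of $\C$. A finite set $H$ is a star if every $z\in H$ has some $c\in\C$ with $H\cap c=\{z\}$, or if every $z\in H$ has some $c\in\C$ with $H\setminus c=\{z\}$. The star number $s$ is the supremum of the sizes of the stars.
\end{definition}

Shattered sets are stars, so $1\le d\le s$. The stars of \citet{HY15} may have any center in $\C$, while ours are centered at $\emptyset$ or $\X$. Splitting a star by membership in its center shows that their parameter lies between $s$ and $2s$.

\subsection{From Comparators to Scoring Functions}\label{scoring}

\begin{definition}[Comparator]
A comparator is a function $k$ on $\X\times\X$ with $k(x,x)=1/2$ and $\{k(x,y),k(y,x)\}=\{0,1\}$ for $x\ne y$. We say that $x$ beats $y$ if $k(x,y)=0$. Its risk is $R(k)=\E_{x\sim P,\,y\sim Q}\,k(x,y)$.
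\end{definition}

A comparator may contain cycles. The first conversion below preserves the leading constant of the risk, and the second is accurate at the scale $1/n^2$. They are out-of-sample versions of ranking by quicksort \citep{AM08} and by number of wins \citep{B08}.

\begin{lemma}\label{convert}
Given a comparator $k$ and $h\ge1$ fresh examples of each label, one can construct scoring functions $g$ and $g'$ with
\[
\E R(g)\le R(k)+\frac6h,\qquad \E R(g')\le 8R(k)+\frac1{h^2}.
\]
\end{lemma}

\begin{proof}
\emph{Construction of $g$.} Using fair coins for the labels, form $h$ independent labeled examples whose inputs have law $\mu=(P+Q)/2$. Call them pivots. Start with the single cell $\X$. Each pivot $z$ in turn splits its cell into three consecutive cells: the points that beat $z$, then $\{z\}$, then the points beaten by $z$. At every stage, consider the comparator that follows the order of the cells and uses $k$ within a cell.

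Its expected risk never changes. To see this, take three independent labeled examples, one serving as the next pivot and the others as a test pair, with loss zero if their labels agree. The comparison of the test pair changes exactly when the three inputs are distinct, share a cell and form a directed cycle. In that case it is reversed. A directed cycle has as many arcs from a positive to a negative as from a negative to a positive. Hence the changes in loss sum to zero over the three choices of the pivot, and by exchangeability the expected change is zero.

For a cell $B$, let $\pi(B)\le\mu(B)^2$ be the probability that two draws from $\mu$ are distinct and lie in $B$. Let $p_t=\E\sum_B\pi(B)$ after $t$ pivots. Among three points of a cell that are not all equal, at least one separates the other two when used as the pivot. Therefore
\[
p_t-p_{t+1}\ge\frac13\,\E\sum_B\mu(B)\pi(B)\ge\frac{p_t^2}3 .
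\]
The last step uses $\pi(B)\le\sqrt{\mu(B)\pi(B)}\sqrt{\mu(B)}$ and the Cauchy--Schwarz inequality. It follows that $p_h\le3/h$. Let $g$ be constant on the final cells and follow their order. Its pairwise error differs from that of the final comparator only on distinct points of one cell, and there by $1/2$. Since $P\otimes Q\le4\,\mu\otimes\mu$, the first bound follows.

\emph{Construction of $g'$.} Let $x_1,\dots,x_h$ be the positives, $y_1,\dots,y_h$ the negatives, and $(x_0,y_0)$ a test pair. Put
\[
a(z)=\sum_{i=1}^hk(x_i,z),\qquad a'(z)=\sum_{j=1}^hk(z,y_j),\qquad g'=a-a' .
\]
If $g'(x_0)\le g'(y_0)$, then $a(x_0)+a'(y_0)\le a(y_0)+a'(x_0)$. So at least one of the following holds:
\begin{enumerate}
\item $a'(y_0)\le a'(x_0)$ and $a'(x_0)>0$;
\item $a(x_0)\le a(y_0)$ and $a(y_0)>0$;
\item $a(x_0)=a'(y_0)=0$.
\end{enumerate}
For any $W\ge0$, at most $2W+1$ indices $j\in\{0,\dots,h\}$ satisfy $\sum_{j'\ne j}k(y_j,y_{j'})\le W$, since $v$ such indices force $\binom v2\le vW$. This is the bound for light sets in a complete graph used by \citet{P21}.

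Take $W=\sum_{j=0}^hk(x_0,y_j)$, which is at least $a'(x_0)$ and is symmetric in $y_0,\dots,y_h$. If $W>0$, then $2W+1\le4W$. By exchangeability, the first event has probability at most $4\,\E W/(h+1)=4R(k)$. The second event is symmetric to it. Taking $W=0$ shows that each of the independent events $a(x_0)=0$ and $a'(y_0)=0$ has probability at most $1/(h+1)$.
\end{proof}

\section{Combinatorial Analysis of the Leave-Pair-Out Error}\label{comb}

Section~\ref{johnson} reduces learning to an orientation problem. Sections~\ref{dimbounds}, \ref{starbounds} and \ref{lists} each construct one orientation, and together these give the three nontrivial entries of (\ref{rate}).

\subsection{Constant Weight Words and the Johnson Graph}\label{johnson}

Fix inputs $x_1,\dots,x_{2m}$, with repetitions allowed. We view each $c\in\C$ as the set of indices $i$ with $x_i\in c$, and we write $k_f(i,j)$ for $k_f(x_i,x_j)$. A \textbf{word} is an $m$-subset $b$ of the indices, namely the set of positives, and $\bar b$ is its complement. We write $+$ and $-$ for adding and removing one element.

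The Johnson graph $J(2m,m)$ joins $b$ to $b-i+j$ for all $i\in b$ and $j\in\bar b$. Under an orientation, the head of an edge is the predicted labeling, so the outdegree $\out(b)$ counts the leave-pair-out errors on $b$. We compare it with the best Wilcoxon--Mann--Whitney statistic in the class,
\[
U(b)=\min_{f\in\F}\sum_{i\in b}\sum_{j\in\bar b}k_f(i,j).
\]

\begin{proposition}\label{link}
Let $\varphi$ be concave and nondecreasing. Suppose that, for every sequence of $2m$ inputs, $J(2m,m)$ has an orientation with $\out(b)\le\varphi(U(b))$ for all $b$. Then one can learn, from $m-1$ examples of each label, a comparator $k$ with $\E R(k)\le\varphi(m^2\tau)/m^2$ for every ranking problem.
\end{proposition}

\begin{proof}
Arrange the training examples and two empty slots, called first and second, in a uniformly random order. To compare two distinct inputs, put the smaller in the first slot and the larger in the second. The two ways to complete the labeling form an edge. The input that is positive at the head of this edge beats the other.

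Now draw a test pair from $P\otimes Q$. If its inputs coincide, assign the two labels to the slots by a fair coin, which reproduces the error $1/2$. The $2m$ labeled examples are then in uniformly random order. Given the sequence and its labeling $b$, the test pair is equally likely to occupy each of the $m^2$ pairs in $b\times\bar b$. Hence $\E R(k)=\E\out(b)/m^2$. Finally $\E U(b)\le m^2\tau$, and Jensen's inequality applies.
\end{proof}

We use two standard facts. In the first, $E(S)$ is the set of edges with both ends in $S$. The second follows from Dudley's entropy integral and the covering bound for VC classes \citep{D78}, applied to the measure proportional to $a_z^2$.

\begin{fct}[\citealp{H65,FG78}]\label{hall}
If a finite graph satisfies $|E(S)|\le\sum_{b\in S}W(b)$ for every vertex set $S$, then it has an orientation with $\out(b)\le\lceil W(b)\rceil$ for all $b$.
\end{fct}

\begin{fct}\label{rad}
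There is a universal $C_0$ such that, for real numbers $a_z$ and independent uniform signs $\epsilon_z$,
\[
\E\max_{c\in\C}\Big|\sum_{z\in c}\epsilon_za_z\Big|\le C_0\Big(d\sum_za_z^2\Big)^{1/2}.
\]
\end{fct}

For a word $b$, fix $f$ attaining $U(b)$. For $i\in b$, let $r_i$ be the number of $j\in\bar b$ with $f(x_j)\ge f(x_i)$. Then
\begin{equation}\label{rsum}
\sum_{i\in b}r_i\le2U(b).
\end{equation}
For $0<\theta\le1$ and any set $y$ of indices, define the weighted distance
\[
e_\theta(y)=\min_{c\in\C}\big(|y\setminus c|+\theta\,|c\setminus y|\big).
\]
It is nondecreasing in $\theta$, and it changes by at most one when an element is added to $y$. The statistic $U$ controls these distances at all scales at once.

\begin{lemma}\label{area}
Let $\theta_\ell=4^{-\ell}$. Then $\sum_{\ell\ge0}e_{\theta_\ell}(b)^2/\theta_\ell\le51\,U(b)$ for every word $b$.
\end{lemma}

\begin{proof}
List the positives by increasing score, so that $r_{(1)}\ge\dots\ge r_{(m)}$, and put $r_{(m+1)}=0$. The level set at the score of the $(t+1)$th positive, or $\emptyset$ if $t=m$, shows that $e_\theta(b)\le t+\theta r_{(t+1)}$. The integers $t\ge1$ with $\theta r_{(t)}\ge t$ form an initial segment, of length $t_\theta$ say. Below, $\theta$ ranges over the numbers $\theta_\ell$.

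If $t_\theta\ge1$, then $e_\theta(b)\le2t_\theta+1\le3t_\theta$. These scales contribute at most
\[
\sum_\theta\frac9\theta\sum_{t\le t_\theta}2t=18\sum_{t=1}^m t\sum_{\theta:\ \theta r_{(t)}\ge t}\frac1\theta\le24\sum_{t=1}^mr_{(t)}\le48\,U(b).
\]
If $t_\theta=0$, then $e_\theta(b)\le\theta r_{(1)}<1$. These scales contribute at most $\frac43r_{(1)}\le3U(b)$.
\end{proof}

Replacing $\F$ by $-\F$ and each word by its complement preserves the graph and the quantities $U$, $e_1$, $d$ and $s$. Every rule for directing edges thus has a \textbf{mirror image} with the same guarantee.

\subsection{Bounds from the Dimension}\label{dimbounds}

A set of edges of $J(2m,m)$ determines, at each word $b$, a bipartite graph $G_b\subseteq b\times\bar b$. It consists of the pairs $(i,j)$ for which $\{b,b-i+j\}$ belongs to the set. In this subsection $T$ is a uniformly random set of indices, and $\epsilon_z$ is $-1$ for $z\in T$ and $+1$ otherwise.

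Fitting on $T$, and the reweighting at the end of the next proof, are taken from the argument of \citet{MQZ26} for the cube. For pairs, the additional point is that a pairwise error becomes a function of level sets once one member of the pair is fixed.

\begin{proposition}\label{first}
There is an orientation with $\out(b)\le U(b)+C\sqrt{dmU(b)}+Cdm$ for all $b$.
\end{proposition}

\begin{proof}
List the finitely many weak orders that $\F$ induces on the indices. Let $f_{T,b}$ be the first one with the least total pairwise error on $(b\cap T)\times(\bar b\cap T)$. Put
\[
w_b(i,j)=4\,\E\big[\one(i,j\notin T)\,k_{f_{T,b}}(i,j)\big].
\]
If $b'=b-i+j$ and $i,j\notin T$, then $f_{T,b}=f_{T,b'}$. So (\ref{swap}) gives $w_b(i,j)+w_{b'}(j,i)=1$.

Fix a set $S$ of words, and let the graphs $G_b$ be those of $E(S)$. We sum $w_b$ over $G_b$ using
\[
\one(i,j\notin T)=\one(i,j\in T)+\tfrac12(\epsilon_i+\epsilon_j).
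\]
By the choice of $f_{T,b}$, the first term contributes at most $U(b)$. For fixed $j$, the function $i\mapsto1-k_f(i,j)$ is the average of the indicators of two level sets. By Fact~\ref{rad} and the Cauchy--Schwarz inequality,
\[
\E\max_f\sum_{(i,j)\in G_b}\epsilon_ik_f(i,j)\le\sum_{j\in\bar b}C_0\sqrt{d\deg_{G_b}(j)}\le C_0\sqrt{dm|G_b|}.
\]
The terms with $\epsilon_j$ are bounded in the same way. Hence
\begin{equation}\label{local}
\sum_{(i,j)\in G_b}w_b(i,j)\le U(b)+4C_0\sqrt{dm|G_b|}.
\end{equation}

Let $\rho(b)=\sqrt{U(b)+dm}$. Along an edge, $U$ changes by at most $2m$, so $\rho$ changes by a factor of at most $\sqrt3$. Therefore
\[
\frac1{\rho(b)}+\frac1{\rho(b')}\le3\Big(\frac{w_b(i,j)}{\rho(b)}+\frac{w_{b'}(j,i)}{\rho(b')}\Big).
\]
Summing over $E(S)$, and using (\ref{local}) and $12C_0\sqrt{dm|G_b|}\le\frac12|G_b|+72C_0^2dm$, we get
\[
\sum_{b\in S}\frac{|G_b|}{\rho(b)}\le\sum_{b\in S}\frac{3U(b)+\frac12|G_b|+72C_0^2dm}{\rho(b)} .
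\]
Thus $\sum_S|G_b|/\rho(b)\lesssim\sum_S\rho(b)$. Since $2\sqrt{|G_b|}\le|G_b|/\rho(b)+\rho(b)$, also $\sum_S\sqrt{|G_b|}\lesssim\sum_S\rho(b)$. The left sides of (\ref{local}) sum to $|E(S)|$, so
\[
|E(S)|\le\sum_{b\in S}\big(U(b)+C\sqrt{dm}\,\rho(b)\big).
\]
Fact~\ref{hall} completes the proof.
\end{proof}

Each of the next two constructions leaves some edges undirected. The following lemma will direct them.

\begin{lemma}\label{rest}
Let $\Gamma$ be a set of edges such that, at each word $b$, the graph $G_b$ has maximum degree at most $M(b)$, where $M(b)\ge1$. Then $\Gamma$ has an orientation with $\out(b)\lesssim M(b)\big(\sqrt{U(b)}+d\big)$.
\end{lemma}

\begin{proof}
Fix a set $S$ of words, and restrict $\Gamma$ and the graphs $G_b$ to the edges inside $S$. Let $c_{T,b}$ be the first level set with the fewest disagreements with $b$ on $T$.

Consider an edge $\{b,b-i+j\}$. With probability $1/4$ neither $i$ nor $j$ is in $T$, and then both ends select the same level set. That set is wrong at $i$ for exactly one end, and wrong at $j$ for exactly one end. Consequently,
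\[
|\Gamma|\le2\sum_{b\in S}\E\sum_{z\in b\triangle c_{T,b}}\one(z\notin T)\deg_{G_b}(z).
\]
Write $\one(z\notin T)=\one(z\in T)+\epsilon_z$. The first term contributes at most $M(b)e_1(b)/2$ to the expectation. For the second, apply Fact~\ref{rad} after changing the signs on $b$. As the squared degrees sum to at most $2M(b)|G_b|$, it contributes at most $C_0\sqrt{2dM(b)|G_b|}$. So
\[
|\Gamma|\le\sum_{b\in S}\Big(M(b)e_1(b)+\tfrac14|G_b|+8C_0^2dM(b)\Big).
\]
Now $\sum_S|G_b|=2|\Gamma|$, and $e_1(b)\lesssim\sqrt{U(b)}$ by Lemma~\ref{area}. Rearrange and apply Fact~\ref{hall}.
\end{proof}

\subsection{Bounds from the Star Number}\label{starbounds}

For the rest of Section~\ref{comb}, let $s<\infty$. A \textbf{trace} on an index set $Z$ is a set $c\cap Z$ with $c\in\C$. Part (i) below is a counting form of the bound of \citet{HY15} on the disagreement coefficient, and part (ii) goes back to \citet{FT85}. We include the short proofs.

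\begin{fct}\label{stars}
For every index set $Z$ and integer $v\ge1$:
\begin{enumerate}
\item[(i)] the traces on $Z$ with at most $v$ elements cover at most $sv$ indices;
\item[(ii)] at most $\binom{s+v}v$ traces on $Z$ have exactly $v$ elements.
\end{enumerate}
\end{fct}

\begin{proof}
An inclusion-minimal set that meets every member of a family of traces is a star, since each of its elements is its only element in some member. It thus has at most $s$ elements.

For (i), remove from $Z$ a minimal set meeting all nonempty traces, and repeat on what remains. After $v$ rounds, every trace with at most $v$ elements has been removed entirely.

For (ii), choose for each $v$-element trace $Y$ a minimal $H_Y\subseteq Z\setminus Y$ meeting all other $v$-element traces. Then $|Y|=v$, $|H_Y|\le s$, and $Y'\cap H_Y=\emptyset$ if and only if $Y'=Y$. By the theorem of \citet{B65}, a system of pairs with these properties has at most $\binom{s+v}v$ members.
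\end{proof}

\begin{proposition}\label{second}
There is an orientation with $\out(b)\lesssim sU(b)+ds$ for all $b$.
\end{proposition}

\begin{proof}
Consider an edge $\{A+i,A+j\}$, and let $Z$ be the set of indices that are negative at both ends. The depth of $z\in\{i,j\}$ is the least value of $|c\cap Z|$ over the level sets $c$ containing $z$. Unless both depths are zero, direct the edge toward the word whose extra element has the smaller depth, breaking ties arbitrarily.

Suppose the edge leaves $b=A+i$. Then the depth of $i$ is positive, is at most $r_i$, and is at least the depth of $j$. So $r_i\ge1$, and $j$ lies in a trace on $\bar b$ with at most $r_i+1\le2r_i$ elements. By Fact~\ref{stars}(i) and (\ref{rsum}), at most $4sU(b)$ edges leave $b$.

Apply the mirror image of this rule to the edges that are still undirected. This adds at most $4sU(b)$ to the outdegree.

If $\{b,b-i+j\}$ remains undirected, then $\{j\}$ is a trace on $\bar b$, which holds for at most $s$ indices $j$. By symmetry there are at most $s$ choices of $i$. Lemma~\ref{rest} with $M(b)=s$ directs these edges with outdegree $\lesssim s(\sqrt{U(b)}+d)\lesssim sU(b)+ds$.
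\end{proof}

\subsection{A List Decoding Construction}\label{lists}

Suppose that one positive is erased from a word, and a decoder must give a short list of candidates for it. The next lemma provides a decoder whose number of failures depends only on the distance from the word to the level sets. There is no additive term involving $d$, and this is what allows rates below $d/n$.

\begin{lemma}\label{list}
Let $0<\theta\le1$. One can assign to each $(m-1)$-set $A$ a list $L_\theta(A)$ of at most $136(s+e_\theta(A))/\theta$ indices, so that every word $b$ has at most $2e_\theta(b)$ elements $i$ with $i\notin L_\theta(b-i)$.
\end{lemma}

\begin{proof}
Form the bipartite graph that joins each $(m-1)$-set to the words containing it, and delete its vertices one at a time by the following rules.
\begin{itemize}
\item A set $A$ may be deleted when it has at most $136(s+e_\theta(A))/\theta$ neighbors left. Its list then consists of those $z$ for which $A+z$ is still present.
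\item A word $b$ may be deleted when it has at most $2e_\theta(b)$ neighbors left.
\end{itemize}
If $i\notin L_\theta(b-i)$, then $b$ was deleted while $b-i$ was present. So the lemma follows if all vertices get deleted. Suppose instead that the process halts at a nonempty graph. Every vertex of this graph has more neighbors than its threshold. In particular, the graph contains a word $b_0$.

\emph{A random walk.} We construct words $b_1,b_2,\dots$ of the remaining graph. The word $b_t$ arises from $b_0$ by removing $t$ elements and adding $t$ distinct elements $z_1,\dots,z_t$ of $\bar b_0$. The walk stops at the first $t$ with $t>2e_\theta(b_t)$.

If it has not stopped, then $b_t$ has more than $t$ neighbors. One of them is therefore of the form $A=b_t-i$ with $i\in b_0$, and we take the first such. We have $e_\theta(A)\ge\max\{0,t/2-1\}$ and $s\ge1$, so
\[
s+e_\theta(A)\ge\frac{s+t+1}4 .
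\]
Thus $A$ has more than $34(s+t+1)/\theta$ neighbors $A+z$. At most $t+1$ of them have $z\in b_0$. Choose $z_{t+1}$ uniformly among the others, and put $b_{t+1}=A+z_{t+1}$. For every index $z$ and every step $u$,
\begin{equation}\label{spread}
\Pr(z_u=z\mid z_1,\dots,z_{u-1})\le\frac{\theta}{33(s+u)} .
\end{equation}
Each step removes a new element of $b_0$, so the walk must stop, at some time $t\ge1$. We show that the probability of stopping is less than one, which is a contradiction.

\emph{The probability of stopping.} Suppose the walk stops at time $t$. Let $c$ be the first level set attaining $e_\theta(b_t)$, let $Y=c\cap\{z_1,\dots,z_t\}$, and let $v=|Y|$. Write $\mathcal E_{t,v}$ for the event that these values of $t$ and $v$ occur. On this event,
\[
|b_t\setminus c|+\theta\,|c\setminus b_t|<t/2 .
\]
Hence $v\le t<2v$, and $c$ contains fewer than $v/\theta$ elements of $\bar b_0\setminus Y$.

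Independently of the walk, let $Z$ contain each element of $\bar b_0$ independently with probability $\theta/2$. Since $1-\theta/2\ge2^{-\theta}$, on $\mathcal E_{t,v}$ the conditional probability that $c\cap Z=Y$ is at least
\[
(\theta/2)^v(1-\theta/2)^{v/\theta}\ge(\theta/4)^v .
\]
When this happens, $\{z_1,\dots,z_t\}$ contains a $v$-element trace on $Z$.

On the other hand, for fixed $Z$ there are at most $\binom{s+v}v$ such traces, by Fact~\ref{stars}(ii). The elements of each can be assigned to steps in $\binom tvv!$ ways. The bound (\ref{spread}) decreases in $u$, so
\[
\Big(\frac\theta4\Big)^v\Pr(\mathcal E_{t,v})\le\binom{s+v}v\binom tv\,v!\prod_{u=1}^v\frac\theta{33(s+u)}=\binom tv\Big(\frac\theta{33}\Big)^v .
\]
Since $\sum_{t=v}^{2v-1}\binom tv=\binom{2v}{v+1}\le4^v$, the probability of stopping is at most $\sum_{v\ge1}(16/33)^v=16/17$.
\end{proof}

\begin{proposition}\label{third}
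There is an orientation with $\out(b)\lesssim\sqrt{smU(b)}+U(b)+ds$ for all $b$.
\end{proposition}

\begin{proof}
If $s>m$, this follows from Proposition~\ref{first}. Otherwise, let $\lambda$ be the largest integer with $4^\lambda\le m/s$. For $0\le\ell\le\lambda$, let $L^\ell=L_{\theta_\ell}$ be the lists of Lemma~\ref{list}. Let $L^{\lambda+1}(A)$ contain all $m+1$ indices outside $A$. This last list also obeys the size bound of the lemma, with $\theta=\theta_{\lambda+1}$.

Given $A$, the rank of $z\notin A$ is the least $\ell$ with $z\in L^\ell(A)$. Unless both ranks are zero, direct $\{A+i,A+j\}$ toward the word whose extra element has the smaller rank, breaking ties arbitrarily.

Suppose the edge leaves $b=A+i$, and let $\ell$ be the rank of $j$. The rank of $i$ is at least $\max\{\ell,1\}$, so
\[
j\in L^\ell(b-i)\qquad\text{and}\qquad i\notin L^{\max\{\ell-1,0\}}(b-i).
\]
For each $\ell$, Lemma~\ref{list} bounds the number of such $i$, and the number of such $j$ for each $i$. Recall that $e_\theta(b-i)\le e_\theta(b)+1$ and that $e_\theta$ is nondecreasing in $\theta$. The number of edges leaving $b$ is therefore
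\[
\lesssim\sum_{\ell=0}^\lambda\frac{e_{\theta_\ell}(b)\big(s+e_{\theta_\ell}(b)\big)}{\theta_\ell}
\lesssim s\sqrt{U(b)}\sum_{\ell=0}^\lambda2^\ell+U(b)
\lesssim\sqrt{smU(b)}+U(b).
\]
The middle step uses Lemma~\ref{area}, both for the sum of squares and in the form $e_{\theta_\ell}(b)\le\sqrt{51\,\theta_\ell U(b)}$.

Apply the mirror image of the rule to the undirected edges, at the same cost. If $\{b,b-i+j\}$ is still undirected, then $j\in L^0(b-i)$, and $i$ is in the corresponding mirror list of $\bar b-j$. So Lemma~\ref{rest} applies with
\[
M(b)=136\big(s+e_1(b)+1\big)\lesssim s+\sqrt{U(b)}.
\]
It adds $\lesssim(s+\sqrt{U(b)})(d+\sqrt{U(b)})$ to the outdegree. This is within the claimed bound because $d\le s\le m$.
\end{proof}

\section{Minimax Rates}\label{minimax}

We combine the three orientations into one algorithm in Section~\ref{upper}, and we prove its optimality in Section~\ref{lower}.

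\subsection{The Upper Bound}\label{upper}

\begin{theorem}\label{main}
For every class $\F$ with dimension $d<\infty$ and star number $s\le\infty$, and every $n\ge1$, there is a learning algorithm such that
\[
\E R(\hat g)-\tau\le C\,\Phi(\tau)
\]
for every ranking problem. The constant $C$ is universal, and the algorithm does not know $\tau$.
\end{theorem}

\begin{proof}
Since $\Phi\ge1/n^2$, we may assume $n\ge7$. Split the sample into seven parts, each with $h=\lfloor n/7\rfloor$ examples of each label.

On the first part, apply Proposition~\ref{link} to the orientations of Propositions~\ref{first}, \ref{second} and \ref{third}. On the second part, convert the first comparator by the first construction of Lemma~\ref{convert}, and the other two by the second construction. This gives scoring functions with
\begin{align}
\E R(g_1)&\le\tau+C\big(\sqrt{d\tau/n}+d/n\big),\label{g1}\\
\E R(g_2)&\lesssim s\tau+ds/n^2,\label{g2}\\
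\E R(g_3)&\lesssim\tau+\sqrt{s\tau/n}+ds/n^2.\notag
\end{align}
If $s=\infty$, return $g_1$.

Otherwise, consider the class $\{g_1,g_2,g_3\}$. The level sets of one function are nested, so this class has star number, and hence dimension, at most three. Run the algorithm behind (\ref{g2}) for this class on two further parts. Call the result $g_4$ and put $r=R(g_4)$. Then
\[
\E r\lesssim\E\min_{i\le3}R(g_i)+1/n^2\lesssim\tau+\Phi(\tau).
\]
Let $\hat r$ be the average pairwise error of $g_4$ on $h$ disjoint pairs from the fifth part. Return $g_4$ if $\hat r<d/n$. Otherwise return an independent copy of $g_1$, learned from the last two parts. By (\ref{g1}),
\[
\E R(\hat g)-\tau\le\E\big[r\,\one(\hat r<d/n)\big]+C\Pr(\hat r\ge d/n)\big(\sqrt{d\tau/n}+d/n\big).
\]

Case 1: $\tau\le d/n$. Markov's inequality gives $\Pr(\hat r\ge d/n)\le n\,\E r/d$, so the right side is $\lesssim\E r\lesssim\tau+\Phi(\tau)$. In this case every entry of (\ref{rate}) is at least $\tau$.

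Case 2: $\tau>d/n$. Given $g_4$ with $r\ge2d/n$, Chebyshev's inequality bounds the probability of $\hat r<d/n$ by $4/(hr)$. So the first term is at most $2d/n+4/h$, and the right side is $\lesssim\sqrt{d\tau/n}$. In this case every entry of (\ref{rate}) is at least $\sqrt{d\tau/n}$.
\end{proof}

\subsection{The Lower Bound}\label{lower}

The lower bound uses a Johnson graph once more. Its vertices are now ranking problems, and (\ref{swap}) forces an error at one end of each edge.

\begin{theorem}\label{low}
For all integers $s\ge d\ge2$, there is a class with dimension at most $d$ and star number at most $s$ that has the following property. For every $n\ge1$, every $\tau_0\in[0,1]$ and every learning algorithm, some ranking problem with noise level at most $\tau_0$ gives excess risk $\gtrsim\Phi(\tau_0)$.
\end{theorem}

\begin{proof}
Let $\X$ consist of two points $p,q$ and $s$ further points, called leaves. For each set $A$ of at most $d-1$ leaves, let $f_A$ be $3$ at $p$, $2$ on $A$, $1$ on the other leaves and $0$ at $q$. Every nonempty level set contains $p$, and only $\X$ contains $q$. So a star with at least two points consists of leaves, and the same holds for a shattered set. The traces on the leaves are the full set and the sets of at most $d-1$ elements. The dimension is therefore at most $d$, and the star number is at most $s$.

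We use three families of problems. Each is indexed by the $j$-subsets $A$ of a fixed set $\Omega$ of $w$ leaves, and each has the following two properties:
\begin{enumerate}
\item[(a)] for some $\Delta>0$, every $g$ satisfies $R_A(g)-R_A(f_A)\ge\Delta\sum_{z\in A}\sum_{z'\in\Omega\setminus A}k_g(z,z')$;
\item[(b)] the laws of the sample under $A$ and $A'=A-z+z'$ are at total variation distance at most $3/4$.
\end{enumerate}
By (b) and (\ref{swap}), $\E_Ak_{\hat g}(z,z')+\E_{A'}k_{\hat g}(z',z)\ge1/4$. Each $A$ has $j(w-j)$ neighbors $A'$. Summing over all adjacent pairs and using (a), we find an $A$ with excess risk at least
\begin{equation}\label{avg}
\Delta\,j(w-j)/8 .
\end{equation}

\emph{Family 1.} Let $w=\min\{s,2n\}$ and $j=\min\{d-1,\lfloor w/2\rfloor\}$. Let $P$ give mass $1/(2n)$ to each point of $A$ and the rest to $p$. Let $Q$ give mass $1/(2n)$ to each point of $\Omega\setminus A$ and the rest to $q$. Then $R_A(f_A)=0$, and (a) holds with $\Delta=1/(4n^2)$. The two laws in (b) agree on the event that neither $z$ nor $z'$ is drawn, which has probability $(1-\frac1{2n})^{2n}\ge\frac14$. So (\ref{avg}) is
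\[
\gtrsim\min\{d,n\}\min\{s,n\}/n^2 .
\]

\emph{Family 2,} for $\tau_0>0$ and $n>d$. Let $w=s$ and
\[
j=\min\big\{\lfloor d/2\rfloor,\lceil\sqrt{s\tau_0n}\,\rceil\big\},\qquad\alpha=\min\Big\{\frac1{2n},\frac{2s\tau_0}{j^2}\Big\}.
\]
Let $Q$ be uniform on the leaves, and let $P$ give mass $\alpha$ to each point of $A$ and the rest to $p$. For $j=1$ this is Example~\ref{fraud}. By (\ref{swap}), the pairs inside $A$ contribute $j^2\alpha/(2s)\le\tau_0$ to the risk of every function, and $f_A$ makes no other errors. So (a) holds with $\Delta=\alpha/s$. The distance in (b) is at most $n\alpha\le1/2$.

Thus (\ref{avg}) is at least $j\alpha/16$, where $j\alpha=\min\{j/(2n),2s\tau_0/j\}$. If $s\tau_0n\le1$, then $j=1$ and $j\alpha\ge s\tau_0/2$. Otherwise $j\le2\sqrt{s\tau_0n}$, so $2s\tau_0/j\ge\sqrt{s\tau_0/n}$. In both cases (\ref{avg}) is
\[
\gtrsim\min\big\{s\tau_0,\ \sqrt{s\tau_0/n},\ d/n\big\}.
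\]

\emph{Family 3,} for $\tau_0>d/n$. Let $j=\lfloor d/2\rfloor$, $w=2j$ and $\gamma=\sqrt{j/(8n\tau_0)}\le1/4$. Let $Q$ be uniform on $\Omega$. Let $P$ give mass $\tau_0(1+\gamma)/w$ to each point of $A$, mass $\tau_0(1-\gamma)/w$ to each point of $\Omega\setminus A$, and the rest to $p$. Then $R_A(f_A)\le\tau_0$. Grouping each pair of leaves with its reverse gives (a) with $\Delta=\tau_0\gamma/(2j^2)$. The Kullback--Leibler divergence between the two laws in (b) is
\[
\frac{n\tau_0\gamma}j\ln\frac{1+\gamma}{1-\gamma}\le\frac{4n\tau_0\gamma^2}j=\frac12 ,
\]
so (b) follows from Pinsker's inequality. Thus (\ref{avg}) equals $\tau_0\gamma/16\gtrsim\sqrt{d\tau_0/n}$.

It remains to compare these bounds with $\Phi(\tau_0)$. If $n\le d$, Family~1 gives a constant, so let $n>d$. If $\tau_0>d/n$, then $\Phi(\tau_0)\le2\sqrt{d\tau_0/n}$, and Family~3 suffices. If $\tau_0\le d/n$ and $s\ge n$, then $\Phi(\tau_0)\le2d/n$, and Family~1 suffices. In the remaining case,
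\[
\Phi(\tau_0)\le ds/n^2+\min\big\{s\tau_0,\ \sqrt{s\tau_0/n},\ 2d/n\big\},
\]
and the better of Families~1 and~2 suffices.
\end{proof}

Since $\Phi$ is nondecreasing, Theorems~\ref{main} and \ref{low} match up to a universal constant. They also give the rate for linear scoring functions.

\begin{corollary}
For the linear functions on $\mathbb R^D$ with $D\ge4$, the minimax excess risk over problems with noise level at most $\tau_0$ has the order $\min\{1,\,D/n+\sqrt{D\tau_0/n}\}$.
\end{corollary}

\begin{proof}
The level sets are halfspaces, so Theorem~\ref{main} applies with $d=D+1$. For the lower bound, follow the last proof with $d=\lfloor D/2\rfloor$ and $s\ge\max\{d,2n\}$. Only Families~1 and~3 are then needed. Place the points on the curve $t\mapsto(t,t^2,\dots,t^D)$, where linear functions are, up to a constant, the polynomials of degree at most $D$.

Family~1 only requires a function of zero risk. The polynomial $-\prod_{a\in A+p}(t-a)^2$ is one, and its degree is $2(j+1)\le D$. Family~3 only requires the values of $f_A$ at $2j+1\le D+1$ points, and these can be interpolated.
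\end{proof}

\section{Discussion and Conclusions}\label{disc}

We have determined how the minimax excess risk of AUC maximization depends jointly on the sample size, the noise level, the dimension and the star number. Above the noise level $d^2/(sn)$, ranking has the same rate as classification. Below it, ranking can be much faster, but the noise can be amplified by a factor as large as $s$. In the language of \citet{P21}, the labelings whose best Wilcoxon--Mann--Whitney statistic is at most $K$ form a $W$-light code, where $W$ is the least of the bounds in Propositions~\ref{first}, \ref{second} and \ref{third} at $U=K$.

Several questions remain. Our upper bound holds for every class, but our lower bound is for the hardest class with given $d$ and $s$, and for linear functions. Other classes can be easier, and a rate for each class at every noise level would need finer parameters. Our bounds are in expectation and for equally many examples of each label, so the optimal dependence on a confidence level and on class imbalance is still to be found. Finally, the algorithm orients an exponentially large graph, and we do not know for which classes the same rates can be reached efficiently.

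\end{document}
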